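# The Logarithmic Cost of Margin Thresholds in the Transductive Bound for the Voted Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Amini, Laviolette and Usunier bound the error of a majority vote on the unlabeled examples whose margin exceeds a threshold, and they choose pseudo-labels by minimizing the resulting conditional bound. We determine the limits of this approach when the learner knows only the predictions of finitely many binary voters on $u$ unlabeled examples and an upper bound on the risk of each voter. Optimized over the vote and the threshold, the bound is the best guarantee that any deterministic rule has against possibly noisy labels. It can still exceed the guarantee of a randomized selection by a factor $(1-o(1))\ln u$, and this is tight. The same logarithm limits efficient optimization of the bound: the ratio $1+\ln u$ is attainable in polynomial time, the ratio $\ln u/(\ln\ln u)^{c}$ is NP-hard for some constant $c$, and $o(\ln u)$ is impossible under the Exponential Time Hypothesis. For the companion bound on the total risk, the worst-case gain from randomization is exactly $5/3$. Finally, an idealized self-learning loop that minimizes the conditional bound exactly can turn a guaranteed risk $r$ into a true risk of order $r\ln(1/r)$, and no more.

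## 1 Introduction

A weighted majority vote is usually analyzed through its Gibbs classifier, at the price of a factor of two in the risk. Amini, Laviolette and Usunier [1] showed how to do better with unlabeled data. An error of the vote raises the Gibbs risk in proportion to its margin, so a Gibbs bound acts as a budget for errors. This gives a bound on the total risk and a bound on the risk above a margin threshold. They minimize the conditional form of the second bound to select pseudo-labels in self-learning. Both the bounds and the selection rule have since been extended to several classes [8].

The closest later work is that of Balsubramani and Freund. They found the minimax *randomized* predictor given a bound on the risk of each voter, and they remark that the budgeting of [1] is looser and confined to majority votes [3]. Balsubramani [2] solved the game with abstention, where the optimal rule predicts with probability equal to a clipped multiple of the margin. Both solutions are convex programs. To our knowledge, it was not known how much the deterministic bounds of [1] lose against them once the vote is optimized, beyond an immediate factor of two for the total risk. Nor was it known whether the selection criterion of [1] can be optimized efficiently.

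In this paper we answer both questions. For the selection criterion, the worst-case loss is asymptotically $\ln u$. Under the Exponential Time Hypothesis (ETH), $\ln u$ is also the order of the best approximation ratio. For the total risk, the factor of two improves to $5/3$, which is sharp. These lower bounds hold for all votes at once, and even when the Gibbs bound equals the true Gibbs risk. A sharper estimate of that risk therefore cannot remove them.

Several tools come from elsewhere. The duality formula is from [3]. The harmonic upper bound is the standard analysis of a single posted price [9]. Logarithmic hardness from many scales of equal mass appears in the unique coverage problem [5, 10]. Encoding proof systems as optimization problems over polytopes goes back to [4, 7], and we use the second-moment computation of the leftover hash lemma [11].

Section 2 states and proves the results on the bounds. Section 3 treats the self-learning loop, and section 4 concludes.

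## 2 Limits of the Transductive Bounds

An *instance* consists of a set $X_{\mathcal U}$ of $u$ unlabeled examples, voters $h_1,\dots,h_p:X_{\mathcal U}\to\{-1,+1\}$, and rational numbers $r_j\in[0,1]$ such that the risk of $h_j$ on $X_{\mathcal U}$ is at most $r_j$. In applications the $r_j$ come from the labeled set, and we work on the event that they are valid. We assume $\min_j r_j\le 1/2$. The Gibbs risk of a posterior $Q$ is then at most $\sum_jQ_jr_j$. We call the instance *exact* if every $r_j$ equals the true risk of $h_j$.

Let $P_u$ and $\mathrm E_u$ refer to the uniform distribution on $X_{\mathcal U}$, and write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. For $\sigma\in\mathbb R_+^p$ put
$$f_\sigma=\sum_j\sigma_jh_j,\qquad K(\sigma)=\frac12\Big(\mathrm E_u|f_\sigma|-\sum_j\sigma_j(1-2r_j)\Big).$$
The vote is $B_Q=\operatorname{sgn}f_Q$ and its margin is $m_Q=|f_Q|$. By Theorem 1 of [1], the fraction of examples on which $B_Q$ errs with margin above $\theta\ge0$ is at most
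$$J(Q,\theta)=\inf_{\gamma\in(\theta,1]}\Big\{P_u(\theta<m_Q<\gamma)+\frac1\gamma\big(K(Q)-\mathrm E_um_Q[\![\theta<m_Q<\gamma]\!]\big)_+\Big\}.\tag{1}$$
The total risk is at most $F(Q)$, the same expression with $\gamma\in(0,1]$ and without the condition $\theta<m_Q$. The best values of the two bounds are
$$C^*=\inf_{Q,\theta}\frac{J(Q,\theta)}{P_u(m_Q>\theta)},\qquad F^*=\inf_QF(Q).$$
Ratios are taken only where the denominator is positive. The ratio defining $C^*$ is the selection criterion of [1].

We compare these values with the guarantees of arbitrary rules. As in [3], a possibly noisy labeling is described by its mean $z\in[-1,1]^u$. The labelings consistent with the instance form the polytope
$$Z=\{z\in[-1,1]^u:\ \mathrm E_u\,zh_j\ge1-2r_j\text{ for all }j\}.$$
Every $z\in Z$ satisfies
$$0\le\tfrac12\mathrm E_u(|f_\sigma|-zf_\sigma)\le K(\sigma).\tag{2}$$

A *rule* is a map $g:X_{\mathcal U}\to\{-1,0,+1\}$, where $0$ means that no label is assigned. Its worst-case joint risk is
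$$W(g)=\max_{z\in Z}\tfrac12\mathrm E_u(|g|-gz),$$
and its *conditional guarantee* is $W(g)/P_u(g\ne0)$. For a random rule, the conditional guarantee is the maximum over $Z$ of the expected number of errors, divided by the expected number of labels assigned.

Consider the rule of the type used in [2] that labels $x$ by $B_Q(x)$ with probability proportional to $m_Q(x)$. By (2), its conditional guarantee is at most $K(Q)/\mathrm E_um_Q$. We define
$$\rho^*=\inf_Q\frac{K(Q)}{\mathrm E_um_Q},\qquad V^*=\min_{\sigma\ge0}\Psi(\sigma),\quad\text{where }\Psi(\sigma)=K(\sigma)+\tfrac12\mathrm E_u(1-|f_\sigma|)_+.$$
By the main theorem of [3], $V^*$ is the minimax risk of randomized predictors that label every example.

### 2.1 Main Results

Our first result gives the cost of thresholding. Let $H_u=\sum_{i\le u}1/i\le1+\ln u$.

**Theorem 1** *Every instance satisfies $\rho^*\le C^*\le H_u\rho^*$, and a pair $(Q,\theta)$ with criterion at most $H_u\rho^*$ can be found in polynomial time. Conversely, there are exact instances with $u\to\infty$ and $p=O(\ln u)$ on which*
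$$C^*\ge(1-o(1))\,\rho^*\ln u>0 .$$

The algorithm in Theorem 1 approximates $C^*$ within $H_u$. This ratio is essentially the best possible.

**Theorem 2** *There is a constant $c$ such that the following hold for every fixed $\varepsilon\in(0,1/2)$, already on exact instances with large $u$.*

*(a) It is NP-hard to distinguish $C^*\le(\ln\ln u)^c/\ln u$ from $C^*\ge1/2-\varepsilon$.*

*(b) Under ETH, no algorithm running in time polynomial in $u$ and $p$ distinguishes $C^*\le c/(\varepsilon\ln u)$ from $C^*\ge1/2-\varepsilon$.*

So even when some thresholded vote certifies almost perfect pseudo-labels, it is intractable to find one that certifies a fixed advantage over a coin flip. The instances for (b) have more than polynomially many voters relative to $u$.

The bound on the total risk loses much less.

**Theorem 3** *Every instance satisfies $V^*\le F^*\le\frac53V^*$, and a posterior with $F(Q)\le\frac53V^*$ can be found in polynomial time. The constant $5/3$ cannot be lowered, even on exact instances.*

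These limits apply to all deterministic rules, whether or not they are votes.

**Proposition 4** *$C^*$ is the least conditional guarantee of a deterministic rule, and $\rho^*$ is the least conditional guarantee of a random rule. Also, $F^*$ is the least value of $W(g)$ over $g\in\{-1,+1\}^u$.*

### 2.2 Proofs

We first absorb $\gamma$ into the scale of the weights. For $S\subseteq X_{\mathcal U}$ let
$$\Phi_S(\sigma)=K(\sigma)+\mathrm E_u(1-|f_\sigma|)_+[\![x\in S]\!],$$
and write $\Phi$ when $S=X_{\mathcal U}$.

**Lemma 5** *If $S=\{m_Q>\theta\}$ is nonempty, then $J(Q,\theta)=\min_{t\ge1}\Phi_S(tQ)$. Likewise $F(Q)=\min_{t\ge1}\Phi(tQ)$. Minimizing over $t\ge0$ instead only caps these values at $P_u(S)$ and $1$, respectively.*

**Proof** The function $t\mapsto\Phi_S(tQ)$ is convex and piecewise linear. It equals the bracket in (1) at $\gamma=1/t$ with the positive part removed. Its right derivative is
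$$K(Q)-\mathrm E_um_Q[\![x\in S,\ m_Q<1/t]\!].$$
This equals $K(Q)\ge0$ once $1/t$ is at most every positive margin in $S$, so the least minimizer on $[1,\infty)$ gives an admissible $\gamma$. At that minimizer the right derivative is nonnegative, so the positive part in (1) has no effect. Finally, the function is affine on $[0,1]$ and equals $P_u(S)$ at $0$. The argument for $F$ is the same. $\square$

**Proof of Proposition 4** Linear programming duality [3, Appendix A] gives, for $g\in[-1,1]^u$,
$$\min_{z\in Z}\mathrm E_u\,gz=\max_{\sigma\ge0}\Big\{\sum_j\sigma_j(1-2r_j)-\mathrm E_u|g-f_\sigma|\Big\}.$$
Equivalently,
$$W(g)=\min_{\sigma\ge0}\Big\{K(\sigma)+\mathrm E_u\frac{|g|+|g-f_\sigma|-|f_\sigma|}2\Big\}.\tag{3}$$
The fraction is at least $(|g|-|f_\sigma|)_+$, with equality when $gf_\sigma\ge0$. Hence the least $W(g)$ over deterministic rules with support $S$ is $\min_\sigma\Phi_S(\sigma)$. A single voter shows that $F^*,C^*\le1/2$. Lemma 5 now gives the claim about $F^*$, and shows that the least deterministic guarantee $c$ is at most $C^*$.

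For the converse, choose $\sigma$ and $S\neq\emptyset$ with $\Phi_S(\sigma)\le cP_u(S)$, that is,
$$K(\sigma)\le\mathrm E_u\big(c-(1-|f_\sigma|)_+\big)[\![x\in S]\!].\tag{4}$$
The integrand is nonnegative exactly on $S'=\{|f_\sigma|\ge1-c\}$. So (4) also holds for $S'$, and $S'$ is nonempty because $K\ge0$. For $Q=\sigma/\|\sigma\|_1$, the set $S'$ has the form $\{m_Q>\theta\}$ with $\theta\ge0$. Since $c<1$, Lemma 5 gives $J(Q,\theta)\le cP_u(S')$. Thus $c=C^*$.

Now let a random rule have mean $\bar g$ and selection probabilities $s\ge|\bar g|$. Its worst-case expected joint risk is $W(\bar g)+\frac12\mathrm E_u(s-|\bar g|)$. By (3) and $\rho^*\le1/2$, some $\sigma$ satisfies
$$W(\bar g)\ge\rho^*\mathrm E_u|f_\sigma|+\mathrm E_u(|\bar g|-|f_\sigma|)_+\ge\rho^*\mathrm E_u|\bar g|.$$
The joint risk is therefore at least $\rho^*\mathrm E_us$.

It remains to attain $\rho^*$. Maximizing $\sum_j\sigma_j(1-2r_j)$ subject to $\sigma\ge0$ and $\mathrm E_u|f_\sigma|\le1$ is a linear program of value $1-2\rho^*$. If this value is positive, normalize an optimal $\sigma$. Otherwise take a voter with $r_j=1/2$. $\square$

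We will use the weak norm $\|f\|_*=\sup_{t>0}t\,P_u(|f|\ge t)$. Choosing $\gamma$ at the maximizing level in (1), and $\theta$ just below it, gives a criterion of at most $K(Q)/\|f_Q\|_*$. By homogeneity,
$$C^*\le K(\sigma)/\|f_\sigma\|_*.\tag{5}$$

In the constructions below, examples carry rational weights, realized by repetition. We compute with unnormalized weights, which changes none of $C^*$, $\rho^*$ and $F^*/V^*$. All true labels are $+1$. This is only a convention, since negating the label and all predictions at an example changes nothing. On an exact instance, $K(\sigma)$ is then the weighted sum of $(f_\sigma)_-$.

The next lemma is the core of both logarithmic lower bounds. It converts linear equations into binary voters while controlling *every* vote.

A *system* has nonnegative unknowns $w=(w_0,w_1,\dots)$, with $\lambda=w_0$ and at least one further unknown. Its equations have the form $w(A_i)=w(B_i)$, where $w(A)=\sum_{j\in A}w_j$. Its defect is
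$$\Delta(w)=\sum_i|w(A_i)-w(B_i)|.$$
It also has a weighted family of index sets, called *probes*, of total weight $M$. Let $\hat w$ be the function $A\mapsto w(A)$ on the probes. Norms of such functions refer to the probe weights.

**Lemma 6** *Given a system with $I$ equations, numbers $L,\kappa>0$ and $\delta\in(0,1)$, and an integer $\alpha\ge1$, put*
$$L_1=\lceil\kappa L/\delta\rceil,\qquad L_2=\alpha+\lceil\kappa(\alpha+M/\delta)\rceil.$$
*There is an explicit exact instance, with two voters per unknown and total weight $M+\alpha+4IL_1+2L_2$, that has the following properties.*

*(i) Each solution with $\lambda=1$ yields a $\sigma$ with $K(\sigma)=\alpha$, $\|f_\sigma\|_1\ge\|\hat w\|_1$ and $\|f_\sigma\|_*\ge\|\hat w\|_*$.*

*(ii) Suppose that a function $\psi$ on the probes and a number $\beta\ge0$ satisfy*
$$\|\hat w-\lambda\psi\|_1\le\beta\lambda+L\Delta(w)\ \text{ for all }w\ge0,\qquad \alpha\ge\kappa\Big(\frac{\|\psi\|_*}{1-\delta}+\frac\beta\delta\Big).\tag{6}$$
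*Then $C^*\ge\max\{\frac\kappa{1+3\kappa},\ \frac12-\frac1{2\kappa}\}$.*

**Proof** Create voters $h_j,h_j'$ for each unknown, and write their weights as $w_j/2$ and $w_j'/2$. For index sets $A,B$, let $x_{A,B}$ be an example on which $h_j=+1$ exactly when $j\in A$, and $h'_j=-1$ exactly when $j\in B$. Then
$$f(x_{A,B})=w(A)-w'(B)-D,\qquad D=\tfrac12\sum_j(w_j-w_j').$$
Let $-x$ denote an example with all predictions reversed, still labeled $+1$. The instance consists of:

- $x_{A,\emptyset}$ for each probe $A$, with the weight of that probe;
- $-x_{\{0\},\emptyset}$, with weight $\alpha$;
- $\pm x_{A_i,B_i}$ and $\pm x_{B_i,B_i}$ for each equation, each with weight $L_1$;
- $\pm x_{\emptyset,\emptyset}$, each with weight $L_2$.

For $j\neq0$, the weighted sum of $h_j+h'_j$ is nonnegative, so some voter has risk at most $1/2$.

For (i), take $w'=w$. The vote equals $\hat w$ on the first group, $-1$ on the second, and $0$ elsewhere.

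For (ii), consider arbitrary weights. A pair $\pm x$ contributes $|f(x)|$ times its weight to $K$. Also $f(x_{A_i,B_i})-f(x_{B_i,B_i})=w(A_i)-w(B_i)$. Hence
$$K\ge\alpha\lambda+L_1\Delta+(L_2-\alpha)|D|.$$
Let $f^\circ=\hat w-D$ be the vote on the first group. If $|f^\circ|\ge t$, then $|\lambda\psi|\ge(1-\delta)t$ or $|f^\circ-\lambda\psi|\ge\delta t$. Markov's inequality and (6) give
$$\|f^\circ\|_*\le\frac{\lambda\|\psi\|_*}{1-\delta}+\frac{\beta\lambda+L\Delta+M|D|}\delta .$$
Comparing the last two displays yields
$$\|f^\circ\|_*+\alpha|D|\le K/\kappa.\tag{7}$$
Outside the first group, the weighted sum of $f$ is $\alpha(D-\lambda)\le\alpha|D|$. Since $|f|=2f_-+f$, the weighted sum of $|f|$ there is at most $2K+\alpha|D|$. Together with (7), this shows that $K=0$ forces $f\equiv0$.

Now put $c=C^*\le1/2$ and take the weights in (4). For these weights $f\not\equiv0$, so $K>0$. The integrand of (4) is at most $c[\![|f|\ge1-c]\!]$, and it is also at most $c|f|$. Use the first estimate on the first group and the second elsewhere:
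$$K\le\frac c{1-c}\|f^\circ\|_*+c\,(2K+\alpha|D|)\le\Big(2c+\frac c{\kappa(1-c)}\Big)K.$$
Thus $\kappa(1-2c)(1-c)\le c$. This implies both $\kappa(1-3c)\le c$ and $\kappa(1-2c)\le1$, which are the two claimed bounds. $\square$

**Proof of Theorem 1** Proposition 4 gives $\rho^*\le C^*$, and its proof computes a posterior $Q$ attaining $\rho^*$. With the norm taken under $P_u$, the $i$-th largest margin is at most $u\|f_Q\|_*/i$. Hence $\mathrm E_um_Q\le H_u\|f_Q\|_*$, and the threshold used for (5) has criterion at most $H_u\rho^*$.

For the lower bound, let $n$ be large and $k=\lfloor\log_2n\rfloor$. Take unknowns $\lambda,v_0,\dots,v_k$ and equations
$$v_j=\lambda+v_0+\dots+v_{j-1}\qquad(0\le j\le k).$$
Their solutions are $v_j=2^j\lambda$. In general, induction on $j$ gives $|v_j-2^j\lambda|\le2^j\Delta$.

For $i=1,\dots,n$, take a probe of weight one containing those $v_j$ for which $2^j$ occurs in the binary expansion of $\psi(i)=\lfloor n/i\rfloor$. Then
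$$\|\psi\|_*\le n,\qquad\|\psi\|_1\ge n(H_n-1),\qquad\|\hat w-\lambda\psi\|_1\le nH_n\Delta .$$
Apply Lemma 6 with $\beta=0$, $L=nH_n$, $\kappa=\delta=1/\ln n$ and $\alpha=\lceil\kappa n/(1-\delta)\rceil$. All weights are integers, and $n\le u=O(n\ln^2n)$. Part (ii) gives $C^*\ge(1-o(1))\kappa$, so in particular $\rho^*>0$. Part (i) gives
$$\rho^*\le\frac{\alpha}{n(H_n-1)}=(1+o(1))\frac{\kappa}{\ln u}.\qquad\square$$

The gap between deterministic and random rules does not depend on label noise. Repeat each example of this instance $\lceil\ln^3n\rceil$ times, which leaves $C^*$ unchanged. For a deterministic rule $g$, take a vertex of $Z$ attaining $W(g)$. It has at most $p$ coordinates in $(-1,1)$. Rounding them against $g$ raises each voter's risk by at most $p/u$.

So, after adding $p/u$ to every $r_j$, each deterministic rule has conditional risk at least the original $C^*$ on some consistent noiseless labeling. For the vote in part (i), this addition increases the unnormalized $K$ by at most $2np=o(\alpha\ln^3n)$. The ratio therefore remains $(1-o(1))\ln u$.

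**Proof of Theorem 2** We build a system whose probes can all take values in $\{0,1\}$ if a formula is satisfiable. If it is not, their values must spread over many scales.

*The proof systems.* We use two known reductions from 3SAT formulas of size $N$. In each, all tests can be passed if the formula is satisfiable, and at most a fraction $s$ can be passed otherwise.

- **(P1)** [6, Theorem 5.1]. There is a polynomial-time reduction to tests on at most $q=O(\ln\ln N)$ variables each, with their accepted tuples listed explicitly, and with $\ln(1/s)\ge\ln N/(\ln\ln N)^{O(1)}$.
- **(P2)** [12]. There is a reduction to a bipartite projection game with $N^{1+o(1)}\mathrm{poly}(1/s)$ edges, left alphabet of size $\exp(\mathrm{poly}(1/s))$, and right alphabet of size $\mathrm{poly}(1/s)$. Each edge tests that the left label projects to the right label. The running time is polynomial in the size of the game, alphabets included. We take $s=N^{-a}$, with a constant $a>0$ small enough that the left alphabet has size at most $2^{\sqrt N}$, and we put $q=2$.

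In (P1), let $e$ range over the tests, $a$ over the tuples accepted by $e$, and $v$ over the variables. In (P2), let $e$ range over the left vertices, $a$ over their labels, and $v$ over the right vertices. In both cases $b$ is a value for $v$.

*The equations.* Take unknowns $\lambda,w_{e,a},w_{v,b}$ and equations
$$\sum_aw_{e,a}=\lambda,\qquad\sum_bw_{v,b}=\lambda,\qquad\sum_{a\text{ gives }v\text{ the value }b}w_{e,a}=w_{v,b},$$
the last for every incident pair $(e,v)$ and every $b$.

Attach a block of unknowns $\pi$ to each test. In (P1) it is $(w_{e,a})_a$. In (P2) it is $(w_{v,b})_b$, where $v$ is the right endpoint of the edge. In both cases the number of equations, the number of tests and the block lengths are polynomial in $N$. Also $|\|\pi\|_1-\lambda|\le\Delta$.

Let $k$ be the largest even integer for which $\eta=2^{-k/2}/4$ is at least $s^{1/(2q)}$. Then $k=\Theta(q^{-1}\ln(1/s))$. We may assume $s\ge1/N$, so $k=O(\ln N)$.

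*Blocks are diffuse for unsatisfiable formulas.* We claim that in this case, for every $w\ge0$ and a uniformly random test,
$$\mathrm E\|\pi\|_2\le\eta\lambda+2\Delta/\eta.\tag{8}$$
Put $\Lambda=\lambda+\Delta$. If $\Lambda=0$ then $w=0$, so assume $\Lambda>0$. Independently give each $v$ a random value, choosing $b$ with probability at least $w_{v,b}/\Lambda$. In (P2), also give each $e$ the label $a$ with probability at least $w_{e,a}/\Lambda$. The first two families of equations make these choices possible.

Consider the largest coordinate of $\pi$. By the third family of equations, the corresponding test passes with probability at least $((\|\pi\|_\infty-\Delta)_+/\Lambda)^q$. Soundness and Jensen's inequality give
$$\mathrm E\|\pi\|_\infty\le s^{1/q}\Lambda+\Delta\le\eta^2\lambda+2\Delta.$$
Now (8) follows from $\|\pi\|_2\le\sqrt{\Lambda\|\pi\|_\infty}\le\frac12(\eta\Lambda+\|\pi\|_\infty/\eta)$.

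*The probes.* For each level $i=1,\dots,k$, draw a uniform test. Independently draw a map $\chi$ from the indices of its block to $\{0,1\}^i$, with uniform and pairwise independent values. Truncated affine maps over a binary field of polynomial size provide such a family.

For each outcome and each $t\in\{0,1\}^i$, take the probe $\chi^{-1}(t)$, weighted by the probability of the outcome. Level $i$ has total weight $2^i$. Set $\psi=2^{-i}$ on level $i$, so that $\|\psi\|_*\le2$.

For a fixed test and a fixed $t$, the value of the probe has mean $2^{-i}\|\pi\|_1$ and variance at most $2^{-i}\|\pi\|_2^2$. If the formula is unsatisfiable, (8) and $\sum_{i\le k}2^{i/2}\le1/\eta$ give
$$\|\hat w-\lambda\psi\|_1\le\sum_{i=1}^k\big(\Delta+2^{i/2}\,\mathrm E\|\pi\|_2\big)\le\lambda+(k+2/\eta^2)\Delta.$$

*The gap.* Build the instance of Lemma 6 with $L=k+2/\eta^2$, $\delta=1/2$, $\kappa=\lceil1/(2\varepsilon)\rceil$ and $\alpha=6\kappa$.

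If the formula is unsatisfiable, (6) holds with $\beta=1$. Hence $C^*\ge1/2-\varepsilon$.

If it is satisfiable, the indicator of a perfect assignment solves the equations with $\lambda=1$, and every block is a coordinate vector. On each level, probes of total weight one have value $1$ and the others have value $0$. Thus $\|\hat w\|_*=k$, and (5) gives $C^*\le6\kappa/k$.

The weights have a common denominator of polynomial size, so after repetition $N\le u\le\mathrm{poly}(N)$. With (P1), the reduction takes polynomial time and $k\ge\ln u/(\ln\ln u)^{O(1)}$. This proves (a).

With (P2), we have $k=\Omega(\ln u)$, and the reduction takes time $2^{O(\sqrt N)}$. An algorithm as in (b) would decide 3SAT in time $2^{O(\sqrt N)}$, contradicting ETH. $\square$

**Proof of Theorem 3** Since $\Psi\le\Phi$, we have $V^*\le F^*$. For the upper bound we add one randomly chosen voter, which breaks near ties.

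Let $\sigma$ minimize $\Psi$; this is a linear program. We may assume $\|\sigma\|_1\ge1$. Indeed, if $\|\sigma\|_1\le1$, then $\Psi(\sigma)=\frac12(1-\sum_j\sigma_j(1-2r_j))\ge\min_jr_j$, and a single voter attains the latter value. Put
$$\gamma=\frac1{\|\sigma\|_1},\qquad c=\frac1{2+\gamma},\qquad a=1+c,\qquad\mu=a+c\gamma=2-c\le\frac53.$$
Draw $j$ with probability $\gamma\sigma_j$ and set $\sigma'=a\sigma+ce_j$, where $e_j$ is the $j$-th coordinate vector. Then $\mathrm E\sigma'=\mu\sigma$.

Fix an example, oriented so that $f_\sigma=t\ge0$. There $f_{\sigma'}=at\pm c$, with probabilities $(1\pm\gamma t)/2$. Let $\varphi(v)=v_-+(1-|v|)_+$. Since $|v|/2=v/2+v_-$,
$$\mathrm E\,\Phi(\sigma')=\mu K(\sigma)+\mathrm E_u\,\mathrm E\varphi(at\pm c).$$
We check that $2\mathrm E\varphi(at\pm c)\le\mu(1-t)_+$, using $c\le1/2$.

- If $at\le c$, the left side is $2-(1+\gamma t)(at+c)\le2-c-\mu t=\mu(1-t)$.
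- If $c\le at\le1-c$, it is $2(1-\mu t)$. This is at most $\mu(1-t)$ because $\mu t\ge c=2-\mu$.
- If $1-c\le at\le a$, it is $(1-\gamma t)\,a(1-t)\le\mu(1-t)$.
- If $t\ge1$, it is $0$.

Therefore $\mathrm E\,\Phi(\sigma')\le\mu\Psi(\sigma)\le\frac53V^*$. Try every $j$ and normalize the best $\sigma'$. Since $\|\sigma'\|_1\ge1$, Lemma 5 gives the required posterior.

For sharpness, fix $k$ and let $p$ be large. Take the exact instance with the following examples:

- all $2^p$ prediction patterns, with equal weights summing to $1$;
- one example of weight $1/4$ on which every voter errs;
- for each set of $k$ voters, one example of weight $1$ on which exactly those voters err.

For large $p$, every voter has risk below $1/2$. Take $\sigma_j=1/(p-2k)$ for all $j$. The vote is $1$ on the third group, and its mean absolute value on the first group tends to $0$. So the unnormalized $\Psi$ tends to $1/2+1/4=3/4$ as $p\to\infty$.

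Now let $\sigma$ be arbitrary. Write $s=\|\sigma\|_1$, and let $b$ be the sum of the $k$ largest weights. The other weights are at most $s/k$, so their Euclidean norm is at most $s/\sqrt k$. The vote $Y$ on the first group is therefore symmetric with $\mathrm E|Y|\le b+s/\sqrt k$, and $\mathrm E\varphi(Y)\ge1-\mathrm E|Y|/2$.

In the third group, keep only the example on which the $k$ heaviest voters err. Its vote is $s-2b$. On this instance $\Phi$ is the weighted sum of $\varphi(f_\sigma)$. Using $\varphi(-s)\ge s$ and $\varphi(v)\ge(1-v)/4$, we get
$$\Phi(\sigma)\ge1-\frac b2-\frac s{2\sqrt k}+\frac s4+\frac{1-s+2b}4=\frac54-\frac s{2\sqrt k}.$$
If $s\ge5$, the second group alone contributes at least $5/4$. Hence $\Phi(\sigma)\ge\frac54-\frac5{2\sqrt k}$ for every $\sigma$. Letting $p$ and then $k$ tend to infinity gives the ratio $5/3$. $\square$

## 3 Consequences for Margin-Based Self-Learning

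The algorithm of [1] labels the examples above a chosen threshold, removes them, retrains, and repeats. By Proposition 4, no final labeling has a better worst-case risk over $Z$ than the best single vote. We show that repeatedly minimizing the conditional bound can do much worse, even if the computational obstacle of Theorem 2 is ignored.

Consider the following *idealized loop*. Let $U$ be the set of examples not yet labeled. Over all $Q$ and $\theta$ for which $S=\{x\in U:m_Q(x)>\theta\}$ is nonempty, minimize
$$\min_{t\ge0}\Phi_S(tQ)/P_u(S),\tag{9}$$
breaking ties in favor of the largest $S$. Label $S$ by $B_Q$, remove it from $U$, and continue until $U$ is empty.

As in Lemma 5, (9) is the criterion of [1] restricted to $U$ and capped at one. By (3), it bounds the conditional guarantee of the labels assigned. This loop differs from the implementation in [1], which obtains $Q$ by boosting and replaces the Gibbs bound by $1/2$.

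**Theorem 7** *If $F^*\le r$ with $0<r\le1$, the labeling produced by the idealized loop has true risk at most $r(1+\ln(1/r))$. There are instances with $r\to0$, containing a voter with risk bound $r$, on which its true risk is $(\frac12-o(1))\,r\ln(1/r)$.*

**Proof** Suppose that a fraction $s$ of the examples remains. An optimal total labeling, restricted to $U$, has conditional guarantee at most $r/s$. The argument following (4), with all sets intersected with $U$, shows that the minimum of (9) is attained and is at most $\min(1,r/s)$. A round that reduces $s$ to $s'$ thus adds risk at most $\int_{s'}^s\min(1,r/x)\,dx$. Summing over the rounds gives the upper bound.

For the lower bound, take $T$ blocks. Block $t$ consists of a set $A_t$ of weight $1$ and a set $A_t'$ of weight
$$d_t=\frac1{2(T-t+1)}.$$
Split every such set into two equal halves, marked $\xi=+1$ and $\xi=-1$. All true labels are $+1$. Put $r=1/(T+H_T/2)$, the reciprocal of the total weight.

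The voter $h_0\equiv+1$ has risk bound $r$. For each $t$, two voters $h_t^\pm$ predict $+1$ on $A_t$, $-1$ on $A'_t$, and $\pm\xi$ elsewhere. Their bounds are their true risks.

Consider a noisy labeling that is constant on each of the sets. Let $\alpha_t$ and $\alpha_t'$ be the expected weights of negative labels in $A_t$ and $A_t'$. This labeling lies in $Z$ exactly when
$$\alpha_t\le\alpha_t'\ \text{ for all }t,\qquad\sum_t(\alpha_t+\alpha_t')\le1.\tag{10}$$

Suppose that blocks $t,\dots,T$ remain, and put $\rho=d_t/(1+d_t)\le1/3$. The equal vote of $h_t^+$ and $h_t^-$ selects block $t$ with criterion at most $\rho$.

To see that nothing does better, choose $\alpha_i=\alpha_i'$ equal to $0$ for $i<t$, to $\rho$ for $i=t$, and to $\rho+\epsilon$ for $i>t$. Since $\rho<d_t$, condition (10) holds for small $\epsilon>0$. The probability of a negative label is $\rho$ on $A_t$ and $1-\rho$ on $A_t'$. On later blocks it lies strictly between these values for small $\epsilon$, because $d_t<d_i<1$.

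Under this labeling, every possible pseudo-label on $U$ is wrong with probability at least $\rho$. Equality holds only for $+1$ on $A_t$ and $-1$ on $A_t'$. The largest minimizer of (9) is therefore block $t$, with these labels.

By induction, the loop mislabels every $A_t'$. Its true risk is $r\sum_td_t=rH_T/2=(\frac12-o(1))\,r\ln(1/r)$. $\square$

## 4 Conclusions

Given upper bounds on the risks of binary voters, the two bounds of [1], optimized over the vote, are the best deterministic guarantees against possibly noisy labels. Randomization can improve the total-risk bound by a factor of $5/3$ and the conditional bound by a factor of $(1+o(1))\ln u$, and both factors are sharp. Under ETH, thresholding the solution of one linear program approximates the best conditional bound as well as any efficient method, up to a constant factor.

These results concern procedures that use the labeled set only through the risks of the voters. They do not limit, for example, direct validation of the error above a threshold. The conditional criterion also sets no minimum on the number of selected examples, and in our instances for Theorems 1 and 2 the good selections are small. Two questions remain: whether $(1-\varepsilon)\ln u$ is already an NP-hard ratio, and which constant between $1/2$ and $1$ is correct in Theorem 7.
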